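\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\AM}{\mathrm{AM}}
\newcommand{\HM}{\mathrm{HM}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{The Cost of Removing Source Shot Noise:\\
Exact Fisher--Shannon Tradeoff for Linear Detectors\\
in Focused Ion Beam Microscopy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A focused ion beam microscope estimates the secondary electron yield $\eta$ of a pixel using a Poisson number of ions with mean $\lambda$. Observing each burst of electrons separately raises the Fisher information per ion from the conventional high-dose value $1/(\eta(1+\eta))$ to $1/\eta-e^{-\eta}$. In an instrument, however, the bursts are superposed and corrupted by noise before anything can count them. This paper determines how much of the gain can survive. Over all linear detectors with additive noise, we find the exact high-dose tradeoff between Fisher information and the Shannon information $C$ that the detector passes. The converse holds at every dose. It implies that the Fisher information never exceeds $\lambda/(\eta(1+\eta))+C$, so detector capacity limits the beam current at which any algorithm can mitigate source shot noise. We find the exact exponent and constant with which the continuous-time limit is approached, and we show that at high yield the full gain costs asymptotically $2\pi^2/\eta$ nats per ion. Uniform time bins are shown to be asymptotically optimal among noiseless linear detectors, and within $0.443$ bit per detected ion of optimal among all linear detectors.
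\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{ons} damage the samples that they image, so the quality of a focused ion beam (FIB) micrograph depends on how much is learned from each ion. The quantity displayed at a pixel is the mean number $\eta$ of secondary electrons (SEs) per ion. A conventional instrument integrates the SE signal over the dwell time. It therefore confuses a change in $\eta$ with a fluctuation in the number of ions, which is called source shot noise.

Peng, Murray-Bruce, Berggren, and Goyal~\cite{PMBG} discovered that dividing the dwell time into short bins mitigates this noise. Peng, Murray-Bruce, and Goyal~\cite{PMG} then identified the limit of the method. Their continuous-time time-resolved (CTTR) measurement reports every nonzero SE burst and has Fisher information (FI) $1/\eta-e^{-\eta}$ per ion, whereas integration at high dose gives $1/(\eta(1+\eta))$. They showed that binned, or discrete-time time-resolved (DTTR), measurement approaches the CTTR value as the bins shrink. They closed by discussing how much time resolution is needed and whether the gain persists in less ideal detectors.

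Later work treats unknown beam current~\cite{Seidel}, saturated or noisy pulse heights and a correction for overlapping pulses~\cite{APG}, and the cross section of the beam~\cite{CAG}. An experiment achieved a dose reduction of up to a factor of three, with the current held at $0.11$\,pA to keep pulse pile-up manageable~\cite{ICAM}. Each of these analyses concerns a particular measurement. They leave open whether a better filter, a modulated gain, coded sampling, or a better pile-up algorithm could keep the advantage at any current. Here we answer that question for all detectors in which the responses to electrons add.

Relations between Fisher and Shannon information have been studied in other settings. Barnes and \"Ozg\"ur~\cite{BO} bound the FI at the output of an arbitrary channel by $2N^2$ times the mutual information when the score is $N$-sub-Gaussian. Since $N^2$ is at least the FI at the input, a bound of that form says nothing here once the detector passes half a nat per pixel. Memory bounds for counting distinct elements~\cite{IW}, and the comparison of entropy with FI for mergeable sketches by Pettie and Wang~\cite{PW}, are close in spirit. Those sketches ignore repeated inputs, while a detector adds them. Information bounds for particular linear observations of Poisson data appear in~\cite{Trabs,Kota}. Our proofs use the martingale decomposition of Poisson functionals~\cite{LP}, the relation between entropy increments of a random walk and divergences between its translates~\cite{KV}, and two known inequalities~\cite{SM,EHL} whose short proofs are included.

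\subsection{Main Contributions}
\begin{itemize}
\item \emph{An exact tradeoff.} The largest FI per ion available from a linear detector passing $b$ nats per ion is given by an optimization over one distribution and one function on the integers, with time sharing (Theorem~\ref{thm:main}).
\item \emph{Explicit laws.} Each nat adds at most one unit of FI to the conventional value. The gap to the CTTR limit decays exponentially in $b$, with an exponent and constant that we determine. At high yield, the entire tradeoff has a closed form (Theorem~\ref{thm:eval}).
\item \emph{Optimality of time bins.} In the fine-resolution limit, no noiseless linear detector improves on DTTR measurement at the same data rate, even in the leading constant (Theorem~\ref{thm:bins}).
\item \emph{A limit on beam current.} For analog detectors we bound the usable ion rate by the capacity of the electronics. With indirect detection, the whole advantage of time resolution vanishes as the number of nats per ion tends to zero (Theorem~\ref{thm:indirect}).
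\end{itemize}

\subsection{Outline}
Section~\ref{sec:model} defines linear detectors. Section~\ref{sec:tradeoff} establishes the tradeoff, and Section~\ref{sec:eval} evaluates it. Sections~\ref{sec:bins} and~\ref{sec:analog} treat binned and analog detectors, and Section~\ref{sec:conclusion} discusses the scope of the results. Longer derivations are in the appendices. Table~\ref{tab:symbols} collects the notation.

\begin{table}
\caption{Principal symbols}
\label{tab:symbols}
\centering
\begin{tabular}{rl}
\hline\hline
$\eta,\ \Lambda,\ \lambda$ & SE yield, ion rate, dose\\
$w_k$ & $e^{-\eta}\eta^k/k!$\\
$\rho$ & $1-e^{-\eta}$, the probability that an ion is detected\\
$\nu_k,\ H_\eta$ & $w_k/\rho$ for $k\ge1$, and the entropy of $\nu$\\
$s(k),\ S$ & score of one ion and of all ions\\
$U,\ Z,\ W$ & signal, noise, and record $U+Z$\\
$\FI_W,\ C$ & FI about $\eta$ in $W$, and $I(U;W)$\\
$\cL(b)$ & least FI loss per ion at $b$ nats per ion\\
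\hline\hline
\end{tabular}
\end{table}

\section{Detector Model and Basic Analyses}
\label{sec:model}

\subsection{Physical Abstraction}
We use the source model of~\cite{PMG}. Ions arrive at the times $T_1,\ldots,T_M$ of a Poisson process of known rate $\Lambda$ on $[0,t]$, and the dose is $\lambda=\Lambda t$. Ion $i$ releases $X_i$ SEs, where the $X_i$ are independent Poisson variables with mean $\eta>0$ and probabilities $w_k$. The total SE count is $Y=\sum_iX_i$. An ion is \emph{detected} if $X_i>0$, which has probability $\rho=1-e^{-\eta}$. The count of a detected ion has probabilities $\nu_k=w_k/\rho$, $k\ge1$, and entropy $H_\eta$. Logarithms are natural.

\subsection{Linear Detectors}
A \emph{linear detector} consists of a Polish abelian group $\cG$ of possible outputs, a probability kernel $Q$ from $[0,t]$ to $\cG$, and a noise variable $Z\in\cG$. Each SE released at time $\tau$ produces an independent response with law $Q_\tau$. If $\Xi_i$ is the sum of the $X_i$ responses due to ion $i$, the signal and the record are
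\begin{equation}
U=\sum_{i=1}^M\Xi_i,\qquad W=U+Z.
\end{equation}
The noise is independent of everything else and otherwise arbitrary. The following are examples.
\begin{itemize}
\item \emph{Conventional}: $\cG=\Z$, each response is $1$, and $W=Y$.
\item \emph{DTTR}: $\cG=\Z^n$, and $W=(Y_1,\ldots,Y_n)$ lists the SE counts in $n$ equal time bins.
\item \emph{Analog}: $\cG$ is a space of waveforms. Each response is a pulse, possibly with random gain, shape, and delay. The noise includes electronic noise and dark pulses.
\item \emph{Coded}: any of the above is followed by a time-varying filter, a set of projections, or reduction modulo a constant.
\end{itemize}
Quantizers, discriminators, and estimation algorithms act on $W$ and cannot increase its FI. Our upper bounds therefore cover them too.

\subsection{Fisher and Shannon Information}
The score of the complete experiment is
\begin{equation}
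S=\sum_{i=1}^M s(X_i)=\frac Y\eta-M,\qquad s(k)=\frac k\eta-1.
\end{equation}
It has mean zero and variance $\lambda/\eta$. The score of $W$ is $\E[S\mid W]$~\cite{LY}, so
\begin{equation}\label{eq:FI}
\FI_W=\frac\lambda\eta-\inf_g\E\big[(S-g(W))^2\big],
\end{equation}
where the infimum is over bounded measurable functions. The detector is held fixed when differentiating in $\eta$, although its design may be tuned to the operating point. The two benchmarks from~\cite{PMG} are
\begin{equation}
\FI_{\rm conv}=\lambda\Big(\frac1\eta-\frac1{1+\eta}\Big),\qquad
\FI_{\rm CTTR}=\lambda\Big(\frac1\eta-e^{-\eta}\Big).
\end{equation}
The first is the reciprocal of the variance of the conventional estimator $Y/\lambda$.

We measure the resolving power of a detector by the mutual information
\begin{equation}
C=I(U;W).
\end{equation}
Without noise, $C$ is the entropy $H(W)$ of the raw data. With noise, it is at most the capacity of the additive channel. For example, $n$ samples in independent Gaussian noise, each with signal-to-noise ratio at most $\gamma$, have $C\le\frac n2\log(1+\gamma)$.

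Linearity is essential. An ideal nonlinear counter could report $Y$ and the number of detected ions, retaining $\FI_{\rm CTTR}$ in $O(\log\lambda)$ nats. Our results concern the linear stage that precedes such a counter.

\section{The Tradeoff for General Linear Detectors}
\label{sec:tradeoff}

\subsection{Tradeoff Function}
For a probability mass function $p$ on $\Z$ and a bounded function $\psi:\Z\to\R$, define
\begin{align}
D(p,\psi)&=\sum_{k\ge0}w_k\sum_jp(j)\big(s(k)-\psi(j+k)+\psi(j)\big)^2,\\
R(p)&=\sum_{k\ge0}w_k\sum_jp(j)\log\frac{p(j)}{p(j+k)}.
\end{align}
One may picture an integer register whose content has law $p$ and to which one ion adds its count. Then $R$ measures how visible the addition is, and $D$ measures how well the ion's score is reproduced by the change in $\psi$. For $b>0$, let
\begin{equation}\label{eq:L}
\cL(b)=\inf\Big\{\sum_i\alpha_iD(p_i,\psi_i):\ \sum_i\alpha_iR(p_i)\le b\Big\},
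\end{equation}
where the infimum is over finite convex combinations. Admitting unbounded $\psi$ does not change $\cL$, by clipping and dominated convergence.

The term $k=0$ gives $D\ge e^{-\eta}$. A slowly decaying geometric $p$ with $\psi(j)=j/(\eta+\eta^2)$ has arbitrarily small $R$ and $D=1/(1+\eta)$. Thus $\cL$ takes values in $[e^{-\eta},1/(1+\eta)]$. It is convex and nonincreasing, and it is continuous on $[0,\infty)$ once we set $\cL(0)=\cL(0+)$.

\begin{theorem}\label{thm:main}
At every dose and yield, every linear detector with $C<\infty$ satisfies
\begin{equation}\label{eq:converse}
\frac{\FI_W}{\lambda}\le\frac1\eta-\cL\Big(\frac C\lambda\Big).
\end{equation}
Conversely, for every $\eta>0$ and $b>0$,
\begin{equation}\label{eq:achieve}
\lim_{\lambda\to\infty}\ \sup_{\text{linear detectors with }C\le b\lambda}\ \frac{\FI_W}{\lambda}=\frac1\eta-\cL(b).
\end{equation}
\end{theorem}

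\subsection{Converse}
The idea is to insert the ions in a random order. Both kinds of information then decompose into contributions from one ion added to the same background.

Give the ions independent uniform labels in $[0,1]$. Let $W_u$ be $Z$ plus the responses of the ions with labels at most $u$, and let $P_u$ be its law. Let $(T,X,\Xi)$ be the time, count, and response of one additional independent ion. For a law $P$ on $\cG$, an independent $V\sim P$, and a bounded $g$, set
\begin{equation}
d(P,g)=\E\big[(s(X)-g(V+\Xi)+g(V))^2\big],\qquad
r(P)=\E\big[\KL(P*\delta_\Xi\,\|\,P)\big].
\end{equation}
Here $\KL$ is Kullback--Leibler divergence and $P*\delta_\xi$ is the translate of $P$ by $\xi$.

\begin{lemma}\label{lem:chain}
Let $g$ be bounded and let $g_u(x)=\E[g(x+W-W_u)]$. Then, for $0\le v<1$,
\begin{align}
\E\big[(S-g(W))^2\big]&\ge\lambda\int_0^1d(P_u,g_u)\,du,\label{eq:chainF}\\
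I(W-W_v;W)&\ge\lambda\int_v^1r(P_u)\,du.\label{eq:chainS}
\end{align}
Inequality \eqref{eq:chainS} holds for any law of $\Xi$.
\end{lemma}

\begin{IEEEproof}
Given $Z$ and the ions with labels at most $u$, including their responses, the conditional mean of $S-g(W)$ is the sum of their scores minus $g_u(W_u)$. This is a square-integrable martingale in $u$. The function $g_u(x)$ is Lipschitz in $u$, uniformly in $x$. The martingale therefore jumps only at labels, by the amounts $s(X_i)-g_u(W_{u-}+\Xi_i)+g_u(W_{u-})$. Its final second moment is at least the expected sum of its squared jumps. The Poisson compensation formula evaluates this sum as the right side of \eqref{eq:chainF}.

For \eqref{eq:chainS}, take equally spaced points $v=u_0<\cdots<u_n=1$. Put $m=\lambda(1-v)/n$ and $U_j=W_{u_j}-W_{u_{j-1}}$. Then
\begin{align*}
I(W-W_v;W)&\stackrel{(a)}=\sum_{j=1}^nI(U_j;W\mid U_{j+1},\ldots,U_n)
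\stackrel{(b)}=\sum_{j=1}^nI(U_j;W_{u_j})\\
&\stackrel{(c)}\ge me^{-m}\sum_{j=1}^n\E\big[\KL(P_{u_{j-1}}*\delta_\Xi\,\|\,P_{u_j})\big],
\end{align*}
where (\emph{a}) is the chain rule; (\emph{b}) follows by subtracting the independent later increments; and (\emph{c}) writes mutual information as an average divergence and keeps only the event that slice $j$ contains one ion. The map $u\mapsto P_u$ is continuous in total variation. Letting $n\to\infty$, lower semicontinuity of divergence and Fatou's lemma give \eqref{eq:chainS}.
\end{IEEEproof}

The next lemma removes all dependence on the group and the pulse shape.

\begin{lemma}\label{lem:reduce}
For any $\cG$, $Q$, $P$, and bounded $g$ with $r(P)<\infty$, we have $d(P,g)\ge\cL(r(P))$.
\end{lemma}

\begin{IEEEproof}
Given $T$, let $(\sigma_j)_{j\in\Z}$ be a random walk with $\sigma_0=0$ and independent increments of law $Q_T$. Independently, take $V\sim P$ and an integer $J$ with probabilities $\gamma_j\propto e^{-\epsilon|j|}$. Put $O=V-\sigma_J$, and define the random pair
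\[
p(j)=\mathrm P(J=j\mid T,\sigma,O),\qquad\psi(j)=g(O+\sigma_j).
\]
We have $\psi(J+k)-\psi(J)=g(V+\sigma_{J+k}-\sigma_J)-g(V)$. Hence $\E[D(p,\psi)]=d(P,g)$.

Given $T$, $\sigma$, and $J=j$, the law of $O$ is $P*\delta_{-\sigma_j}$. Bayes' rule and translation invariance of divergence give
\[
\E\Big[\log\frac{p(J)}{p(J+k)}\,\Big|\,T,\sigma\Big]
=\sum_j\gamma_j\Big(\log\frac{\gamma_j}{\gamma_{j+k}}
+\KL(P*\delta_{\sigma_{j+k}-\sigma_j}\,\|\,P)\Big).
\]
Since $\log(\gamma_j/\gamma_{j+k})\le\epsilon k$, it follows that $\E[R(p)]\le r(P)+\epsilon\eta$. By \eqref{eq:L} and Jensen's inequality,
\[
d(P,g)\ge\E[\cL(R(p))]\ge\cL(r(P)+\epsilon\eta).
\]
Now let $\epsilon\to0$.
\end{IEEEproof}

Combining the lemmas, with $v=0$, and applying Jensen's inequality once more gives
\[
\frac1\lambda\E\big[(S-g(W))^2\big]\ge\int_0^1\cL(r(P_u))\,du\ge\cL(C/\lambda).
\]
By \eqref{eq:FI}, this proves \eqref{eq:converse}.

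\subsection{Achievability}
Given $(p,\psi)$, use $n=\lceil\lambda^2\rceil$ time bins and independent dither variables $Z_1,\ldots,Z_n\sim p$. The record is
\begin{equation}\label{eq:dither}
W=(Z_0,\,Y_1+Z_1,\ldots,Y_n+Z_n),\qquad Z_0=\Big\lfloor\sum_{\ell=1}^n\psi(Z_\ell)\Big\rfloor.
\end{equation}
This is a linear detector whose first coordinate carries only noise. That coordinate costs $O(\log\lambda)$ nats, and it lets the receiver compute the total change in $\psi$ caused by the ions. As detailed in Appendix~\ref{app:achieve},
\begin{equation}\label{eq:ditherperf}
C\le\lambda R(p)+O(\log\lambda),\qquad
\FI_W\ge\lambda/\eta-\lambda D(p,\psi)-O(\sqrt\lambda).
\end{equation}
A convex combination is realized by assigning a fraction $\alpha_i$ of the dwell time to $(p_i,\psi_i)$. Taking combinations with rate slightly below $b$ and using continuity of $\cL$ proves \eqref{eq:achieve}.

\section{Analyzing the Tradeoff Function}
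\label{sec:eval}

\subsection{Explicit Laws}
\begin{theorem}\label{thm:eval}
The function $\cL$ has the following properties.
\begin{enumerate}
\item For all $\eta>0$ and $b\ge0$,
\begin{equation}\label{eq:low}
\cL(b)\ge\frac1{1+\eta}-\frac{2+\eta}{2+2\eta}\,b.
\end{equation}
In particular, every linear detector at every dose satisfies
\begin{equation}\label{eq:onenat}
\FI_W\le\frac{\lambda}{\eta(1+\eta)}+C.
\end{equation}
\item For fixed $\eta$, as $b\to\infty$,
\begin{equation}\label{eq:high}
\cL(b)-e^{-\eta}=(1+o(1))\,\rho\exp(H_\eta-b/\rho).
\end{equation}
\item For fixed $x>0$,
\begin{equation}\label{eq:yield}
\lim_{\eta\to\infty}\eta\,\cL(x/\eta)=\max\Big\{1-\frac{x}{2\pi^2},\,0\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

By \eqref{eq:onenat}, a fixed improvement in FI per ion requires Shannon information proportional to the dose. By \eqref{eq:high}, no linear detector with finite $C$ attains $\FI_{\rm CTTR}$, and each further bit per detected ion asymptotically halves the least possible gap. By \eqref{eq:yield}, a detector passing $x/\eta$ nats per ion at high yield can retain the fraction $\min\{x/(2\pi^2),1\}$ of the FI $\lambda/\eta$ of a deterministic beam, and no more.

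We prove \eqref{eq:low} below. Appendices~\ref{app:high} and~\ref{app:yield} prove \eqref{eq:high} and \eqref{eq:yield}.

\subsection{Reduction to Functions of One Variable}
The converse inserted ions one at a time. We now insert the SEs of a single ion one at a time. Let $\Phi(y)=y\log y-y+1$. For a positive $C^1$ function $q$ on $[0,\eta]$ with $q'\ge-q$, define
\begin{gather}
\AM(q)=\frac{q(0)+\int_0^\eta q}{1+\eta},\qquad
\HM(q)=\frac{1+\eta}{1/q(0)+\int_0^\eta1/q},\\
c(q)=q(0)\,\Phi\Big(\frac{q(\eta)}{q(0)}\Big)+\int_0^\eta q\,\Phi\Big(1+\frac{q'}q\Big).\label{eq:cost}
\end{gather}
The first two quantities are the arithmetic and harmonic means of $q$ under the same probability measure.

\begin{lemma}\label{lem:means}
Suppose $R(p)<\infty$. Let $p_\theta$ be the convolution of $p$ with the Poisson law of mean $\theta$, and let $q_j(\theta)=p_\theta(j)$. With sums over the support of $p$,
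\begin{equation}\label{eq:means}
\sum_j\AM(q_j)=1,\qquad
D(p,\psi)\ge\sum_j\frac{\HM(q_j)}{1+\eta},\qquad
R(p)\ge\sum_jc(q_j).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Finiteness of $R(p)$ makes the support of $p$ closed under $j\mapsto j+1$. Thus all $p_\theta$ have the same support, which gives the first relation. Also $q_j'=q_{j-1}-q_j\ge-q_j$.

Let $N_\theta$ be a unit-rate Poisson process. Put $\chi(j)=j/\eta-\psi(j)$ and
\[
f(\theta,j)=\E\big[\chi(j+1+N_{\eta-\theta})-\chi(j+N_{\eta-\theta})\big].
\]
The variable $\chi(j+N_\eta)-\chi(j)$ has mean $\int_0^\eta f(\theta,j)\,d\theta$. By the martingale isometry, its variance is $\int_0^\eta\E[f(\theta,j+N_\theta)^2]\,d\theta$. Since $s(k)-\psi(j+k)+\psi(j)=\chi(j+k)-\chi(j)-1$,
\[
D(p,\psi)=\sum_j\Big[q_j(0)\Big(1-\int_0^\eta f(\theta,j)\,d\theta\Big)^2
+\int_0^\eta q_j(\theta)f(\theta,j)^2\,d\theta\Big].
\]
Applying Cauchy--Schwarz to the identity $1=(1-\int f)+\int f$ shows that each bracket is at least $(1/q_j(0)+\int1/q_j)^{-1}$. This is the second relation.

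Finally, let $J\sim p$ be independent of $N$. Then
\[
R(p)=\KL(p_\eta\|p)+I(N_\eta;J+N_\eta)
\stackrel{(a)}\ge\KL(p_\eta\|p)+\int_0^\eta\KL(p_\theta*\delta_1\|p_\theta)\,d\theta
\stackrel{(b)}=\sum_jc(q_j),
\]
where (\emph{a}) is \eqref{eq:chainS} with dose $\eta$, response $\Xi=1$, and noise $J$; and (\emph{b}) uses $q_{j-1}/q_j=1+q_j'/q_j$.
\end{IEEEproof}

\subsection{At Most One Unit of Fisher Information per Nat}
By Lemma~\ref{lem:means}, \eqref{eq:low} follows from
\begin{equation}\label{eq:amhm}
\AM(q)-\HM(q)\le(1+\eta/2)\,c(q).
\end{equation}
Let $q_-$ and $q_+$ be the minimum and maximum of $q$. Averaging the inequality $q+q_-q_+/q\le q_-+q_+$ gives the Shisha--Mond bound~\cite{SM}
\begin{equation}\label{eq:SM}
\AM-\HM\le q_-+q_+-\Big(\HM+\frac{q_-q_+}{\HM}\Big)\le(\sqrt{q_+}-\sqrt{q_-})^2.
\end{equation}

Close the path $\sqrt q$ into a loop by a jump from $\sqrt{q(\eta)}$ to $\sqrt{q(0)}$. The oscillation of a loop is at most its total downward variation. Write $c_0$ and $c_1$ for the two terms in \eqref{eq:cost}, and let $y=1+q'/q$. Then
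\begin{align*}
\sqrt{q_+}-\sqrt{q_-}&\le\big|\sqrt{q(\eta)}-\sqrt{q(0)}\big|+\frac12\int_0^\eta\sqrt q\,(1-y)_+\\
&\stackrel{(a)}\le\sqrt{c_0}+\sqrt{\eta c_1/2}\ \le\ \sqrt{(1+\eta/2)\,c(q)},
\end{align*}
where (\emph{a}) uses $\Phi(y)\ge(\sqrt y-1)^2$, the bound $\Phi(y)\ge(1-y)_+^2/2$, and Cauchy--Schwarz. Together with \eqref{eq:SM}, this proves \eqref{eq:amhm}.

\section{Optimality of Discrete-Time Measurement}
\label{sec:bins}

\subsection{Fine Time Resolution}
Define the FI deficit per detected ion by
\begin{equation}
\Delta=(\FI_{\rm CTTR}-\FI_W)/(\lambda\rho).
\end{equation}
By \eqref{eq:high}, the least deficit at $b$ nats per ion is asymptotic to $\exp(H_\eta-b/\rho)$. The construction that attains it relies on dither. Without noise the constant is larger, and it is attained by the measurement proposed in~\cite{PMBG}.

\begin{theorem}\label{thm:bins}
Fix $\eta$. As $b\to\infty$, uniformly over doses and over linear detectors with $Z=0$ and $H(W)\le b\lambda$,
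\begin{equation}\label{eq:bins}
\Delta\ge\Big(\frac e2-o(1)\Big)\exp(H_\eta-b/\rho).
\end{equation}
DTTR measurement, with $b=H(W)/\lambda$, attains equality asymptotically as $\lambda/n\to0$.
\end{theorem}

The lower bound is proved in Appendix~\ref{app:bins}. For DTTR measurement, the number $N$ of detected ions in a bin is Poisson with mean $m=\rho\lambda/n$. As $m\to0$, we have $b\to\infty$ and
\begin{equation}\label{eq:binrate}
\frac b\rho=\frac{H(Y_1)}m\le\frac{H(N)+mH_\eta}{m}=1+H_\eta-\log m+o(1).
\end{equation}
Let $L$ be the number of nonzero bins, as in the quotient mode estimator of~\cite{PMG}. Estimating $S$ by $Y/\eta-L$ plus a constant leaves squared error
\[
\var(M-L)=\lambda e^{-\eta}+n\,\var\big((N-1)_+\big)=\lambda e^{-\eta}+(1+o(1))\,nm^2/2.
\]
Thus $\Delta\le(1+o(1))m/2$, and \eqref{eq:binrate} gives the reverse of \eqref{eq:bins}.

Comparing \eqref{eq:bins} with \eqref{eq:high} shows that, for a given small deficit, uniform bins spend asymptotically only $\log_2(e/2)\approx0.443$ bit per detected ion more than the best linear detector of any kind. They also require no tuning to $\eta$.

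\subsection{Coarse Time Resolution}
The linear dependence on $C$ in \eqref{eq:onenat} is attained, up to a factor depending on $\eta$, with ordinary Gaussian noise. Let $m=\lambda/n$ and $v=\eta+\eta^2$. Record $Y$ together with $Y_\ell+Z_\ell$, $\ell=1,\ldots,n$, where the $Z_\ell$ are independent $\mathcal N(0,mv)$ variables. Then $C\le\frac n2\log2+O(\log\lambda)$.

The residual $S'=S-(Y-\lambda\eta)/v$ is uncorrelated with $Y$, so $\FI_W=\FI_{\rm conv}+\var(\E[S'\mid W])$. For $K=\sum_\ell(Y_\ell+Z_\ell-m\eta)^2$, the cumulant formula for Poisson sums gives
\[
\mathrm{cov}(S',K)=\frac{\lambda\eta^2}{1+\eta},\qquad
\var(K)=n\big(8m^2v^2+m\E[X^4]\big).
\]
When $m\to\infty$ and $n/\log\lambda\to\infty$, Cauchy--Schwarz yields
\begin{equation}
\FI_W-\FI_{\rm conv}\ge\frac{\mathrm{cov}(S',K)^2}{\var(K)}
\ge(1-o(1))\frac{\eta^2}{4(\log2)(1+\eta)^4}\,C.
\end{equation}

\section{Analog Measurement}
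\label{sec:analog}

\subsection{Limit on Beam Current}
In a fast scan, pulses spill from one pixel into the next. The bounds still apply. Suppose that the independent signals $U_j$ of all pixels feed one record $W=U+Z$, where $U=\sum_jU_j$. For pixel $j$, the other pixels are additive noise, and $\sum_jI(U_j;W)\le I(U;W)$. By \eqref{eq:onenat}, the diagonal entries of the FI matrix satisfy
\begin{equation}\label{eq:frame}
\sum_j\Big(\FI_{jj}-\frac{\lambda}{\eta_j(1+\eta_j)}\Big)\le I(U;W).
\end{equation}

Now let each SE produce a pulse $\varphi\in L^1\cap L^2$, scaled by an independent gain with mean $1$ and variance $\kappa^2$, in white Gaussian noise of two-sided spectral density $N_0$. If all yields are at most $\eta$, the total gain of an ion has second moment at most $a_2=\eta(1+\kappa^2+\eta)$. The Gaussian bound on mutual information and the limiting eigenvalue distribution of a time-limited filter~\cite[Ch.~8]{Gallager} show that a long scan passes at most
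\begin{equation}
\mathcal C=\frac12\int_{-\infty}^\infty\log\Big(1+\frac{\Lambda a_2|\widehat\varphi(f)|^2}{N_0}\Big)\,df
\end{equation}
nats per unit time. By \eqref{eq:frame}, the average gain in FI per ion over the conventional value is at most $\mathcal C/\Lambda$.

For an exponential pulse with time constant $\tau$, evaluating the integral gives
\[
\mathcal C/\Lambda\le\sqrt{\mathrm{SNR}/(2\tau\Lambda)},\qquad
\mathrm{SNR}=a_2\|\varphi\|_2^2/N_0.
\]
For any pulse and a sample of uniform yield, \eqref{eq:converse}, convexity of $\cL$, and \eqref{eq:high} show that a small average deficit $\Delta$ requires
\begin{equation}
\rho\Lambda\le\frac{\mathcal C}{\log(1/\Delta)+H_\eta-o(1)}.
\end{equation}
This limit on the detected ion rate holds for every pile-up correction method.

\subsection{Indirect Detection}
Random gains already lower the conventional precision per ion to $1/a_2$. One might hope that a slow detector could at least recover this part of the loss. The following result, proved in Appendix~\ref{app:indirect}, shows that it cannot.

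\begin{theorem}\label{thm:indirect}
Fix $\eta$ and a gain law with mean $1$ and variance $\kappa^2$ that is equivalent to Lebesgue measure on $(0,\infty)$ or on $\R$. Consider linear detectors on Polish topological vector spaces in which an SE released at time $\tau$ has response $G\varphi_\tau$, where $G$ is an independent gain and $\varphi_\tau$ is deterministic. Uniformly over such detectors and over doses, $C\le b\lambda$ implies
\begin{equation}
\frac{\FI_W}\lambda\le\frac1{\eta(1+\kappa^2+\eta)}+o(1)\qquad\text{as }b\to0.
\end{equation}
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}
The gain from time-resolved FIB measurement is limited by the Shannon information per ion that passes through the linear stage of the detector. The conventional and continuous-time values of~\cite{PMG} are the two endpoints of a single curve, $1/\eta-\cL(b)$. No linear detector lies above this curve, and every point on it is approached at high dose. Near the continuous-time endpoint, coded acquisition has little to offer over uniform bins.

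Several qualifications apply. The figure of merit is FI, so the converses bound the variance of unbiased estimators, and the achievability results do not supply efficient estimators at small dose. The dithered detector \eqref{eq:dither} serves to show that no better bound in terms of $C/\lambda$ exists. We have not determined the exact optimum when the noise must be Gaussian, and we have not treated feedback from the detector to the beam.

The proof of Theorem~\ref{thm:main} uses the Poisson law of the SE counts only through its score and finite mean. It therefore applies to other regular emission models, with $s$ replaced by their score and $1/\eta$ by $\E[s(X)^2]$. Evaluating $\cL$ for overdispersed emission is a natural next problem.

\appendices

\section{Performance of the Dithered Detector}
\label{app:achieve}
Fix $p$ with $R(p)<\infty$ and a bounded $\psi$. Let $m=\lambda/n\sim1/\lambda$. Let $M_1$ be the number of ions in the first bin, and let $\mu$ be the law of $Y_1$ given $M_1\ge2$. The mean of $\mu$, and hence its entropy, stays bounded as $m\to0$. With $\widehat p=(1-m^2)p+m^2\,p*\mu$,
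\[
\KL(p*\delta_y\|\widehat p\,)\le\min\big\{\KL(p*\delta_y\|p)-\log(1-m^2),\ -\log(m^2\mu(y))\big\}.
\]
Use the first bound when $M_1\le1$, and the second on the remaining event, which has probability $O(m^2)$. This gives
\[
I(Y_1;Y_1+Z_1)\le\E\big[\KL(p*\delta_{Y_1}\|\widehat p\,)\big]\le mR(p)+O(m^2\log(1/m)).
\]
The variable $Z_0$ takes $O(n)$ values, so
\[
C\le nI(Y_1;Y_1+Z_1)+H(Z_0)\le\lambda R(p)+O(\log\lambda).
\]

Let $S_\ell$ be the sum of the scores in bin $\ell$, and put $\widehat S=\sum_\ell\psi(Y_\ell+Z_\ell)-Z_0$. Then $S-\widehat S$ differs by less than $1$ from
\[
\sum_{\ell=1}^n\big(S_\ell-\psi(Z_\ell+Y_\ell)+\psi(Z_\ell)\big).
\]
The summands are independent, and each has second moment $mD(p,\psi)+O(m^2)$. Hence $\var(S-\widehat S)\le\lambda D(p,\psi)+O(\sqrt\lambda)$. By \eqref{eq:FI}, this proves \eqref{eq:ditherperf}.

\section{Derivation of the High-Rate Limit}
\label{app:high}
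Write $\widetilde D=(D-e^{-\eta})/\rho$ and $\widetilde R=R/\rho$. These are $D$ and $R$ with $w$ replaced by $\nu$.

\subsection{Upper Bound}
Take $p=(1-z)\delta_0+z\nu$ and $\psi(j)=j/\eta-\mathbf 1\{j\ge1\}$. Direct substitution gives $\widetilde D=z$ and $\widetilde R=\log(1/z)+H_\eta+o(1)$ as $z\to0$. This is the upper bound in \eqref{eq:high}.

\subsection{Lower Bound}
We show that as $\beta\to0$, uniformly in $(p,\psi)$,
\begin{equation}\label{eq:lagrange}
\widetilde D+\beta\widetilde R\ge\beta\big(1+H_\eta-\log\beta-o(1)\big).
\end{equation}
This inequality passes to convex combinations. Choosing $\beta=\exp(H_\eta-b/\rho)$ then completes the proof of \eqref{eq:high}.

We may assume $\widetilde R<\infty$ and $\widetilde D\le\beta(1+H_\eta-\log\beta)$. Put $e_k(j)=s(k)-\psi(j+k)+\psi(j)$. Because $s(a)+s(k)-s(a+k)=-1$,
\begin{equation}\label{eq:cocycle}
e_k(j+a)=e_{a+k}(j)-e_a(j)-1.
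\end{equation}
Let $N=\lceil\sqrt{\log(1/\beta)}\,\rceil$. Call $j$ \emph{good} if $|e_k(j)|\le1/N$ for all $1\le k\le2N$. The $p$-probability of not being good is at most
\[
N^2\widetilde D\big/\min_{1\le k\le2N}\nu_k=\beta^{1-o(1)}.
\]
Also $\sum_{k>N}\nu_k=o(N^{-2})$. The set $\mathcal A=\{(j,k):j\text{ good},\ 1\le k\le N\}$ therefore has weight
\begin{equation}\label{eq:omega}
\omega=\sum_{\mathcal A}p(j)\nu_k=1-o\big(1/\log(1/\beta)\big).
\end{equation}

If $(j,a)\in\mathcal A$, then \eqref{eq:cocycle} gives $|e_k(j+a)|\ge1-2/N$ for $1\le k\le N$. For $N>3$, the integer $j+a$ is thus not good. Good integers are consequently more than $N$ apart, and $(j,a)\mapsto j+a$ is injective on $\mathcal A$. With $z=\sum_{\mathcal A}p(j+k)$, we obtain
\[
\widetilde D\ge\alpha z,\qquad\alpha=(1-2/N)^2\sum_{k\le N}\nu_k=1-o(1).
\]

Next, apply the log-sum inequality on $\mathcal A$ and on its complement in $\Z\times\{1,2,\ldots\}$:
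\begin{align*}
\widetilde R&=\sum_{\mathcal A}p(j)\nu_k\log\frac{p(j)\nu_k}{p(j+k)}
+\sum_{\mathcal A}p(j)\nu_k\log\frac1{\nu_k}
+\sum_{\mathcal A^c}p(j)\nu_k\log\frac{p(j)\nu_k}{p(j+k)\nu_k}\\
&\ge\omega\log(\omega/z)+H_\eta-o(1)+(1-\omega)\log(1-\omega).
\end{align*}
The minimum over $z>0$ of $\alpha z+\beta\omega\log(\omega/z)$ is $\beta\omega(1+\log(\alpha/\beta))$. Together with \eqref{eq:omega}, this proves \eqref{eq:lagrange}.

\section{Derivation of the High-Yield Limit}
\label{app:yield}

\subsection{Upper Bound}
Apply Lemma~\ref{lem:reduce} on $\cG=\R/\Z$, with every SE response equal to $1/\eta$. Then $\Xi=s(X)$ modulo $1$. Fix $a\in(0,1]$, and let $P$ have density $f(y)=1+\sqrt{1-a^2}\cos2\pi y$. Elementary integration gives
\[
\int_0^1\frac1f=\frac1a,\qquad\int_0^1\frac{f'^2}f=4\pi^2(1-a).
\]
In particular, there is a smooth periodic $g$ with $g'=1-a/f$. The variable $s(X)$ has second moment $1/\eta$ and fourth moment $O(\eta^{-2})$. Taylor expansion gives
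\[
d(P,g)=\frac a\eta+O(\eta^{-3/2}),\qquad
r(P)=\frac{2\pi^2(1-a)}\eta+O(\eta^{-3/2}).
\]
Thus $\limsup\eta\,\cL(x/\eta)\le a$ whenever $2\pi^2(1-a)<x$.

\subsection{Lower Bound}
We use an inequality of Exner, Harrell, and Loss~\cite{EHL}. If $v\ge0$ is absolutely continuous and periodic with period $1+\eta$, then, with integrals over one period,
\begin{equation}\label{eq:EHL}
\frac1{\pi^2}\int v'^2+\Big(\int v^{-2}\Big)^{-1}\ge\frac1{(1+\eta)^2}\int v^2.
\end{equation}
For positive $v$, this follows from the phase substitution in~\cite{DELL}. Choose $\phi$ with $\phi'=\pi v^{-2}/\int v^{-2}$. Then $F=ve^{i\phi}$ is antiperiodic, and its Fourier series gives $\int|F'|^2\ge\pi^2(1+\eta)^{-2}\int|F|^2$, which is \eqref{eq:EHL}. For nonnegative $v$, add a positive constant and let it decrease to zero.

Fix $\epsilon\in(0,1)$. We claim that, for all sufficiently large $\eta$ and all admissible $q$,
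\begin{equation}\label{eq:yieldlocal}
\frac{\HM(q)}{1+\eta}+\frac{1+\epsilon}{2\pi^2}\,c(q)\ge(1-\epsilon)\frac{\AM(q)}{1+\eta}.
\end{equation}
Lemma~\ref{lem:means} then gives $\cL(b)\ge(1-\epsilon)/(1+\eta)-(1+\epsilon)b/(2\pi^2)$. With $\cL\ge0$, this completes the proof of \eqref{eq:yield}.

By homogeneity, assume $\AM(q)=1$. We may also assume $c(q)\le2\pi^2/(1+\eta)$, since otherwise \eqref{eq:yieldlocal} is immediate. Extend $v=\sqrt q$ to $[-1,\eta]$ by making it constant on $[-1,0]$. Then
\[
\int v^2=1+\eta,\qquad\Big(\int v^{-2}\Big)^{-1}=\frac{\HM(q)}{1+\eta}.
\]
Let $y=1+q'/q$ and $B=\{\theta\in[0,\eta]:y>1+\epsilon\}$. For $y\le1+\epsilon$, we have $\Phi(y)\ge(y-1)^2/(2+2\epsilon)$. Hence
\begin{equation}\label{eq:energy}
\int_{B^c}v'^2\le(1+\epsilon)\,c(q)/2.
\end{equation}
On $B$, we have $y-1\le K_\epsilon\Phi(y)$ for a constant $K_\epsilon$. Put $\delta=\epsilon/4$ and $v_1=(v-\delta)_+$. Since $|v_1'|\le|q'|/(2\delta)$,
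\[
\int_B|v_1'|\le\frac{K_\epsilon c(q)}{2\delta}=O(\eta^{-1}),\qquad
|v_1(\eta)-v_1(-1)|\le\sqrt{c(q)}=O(\eta^{-1/2}),
\]
where the implied constants depend only on $\epsilon$.

Let $v_2$ be the periodic function with $v_2(-1)=v_1(-1)$ whose derivative is $v_1'\mathbf1_{B^c}$ minus its mean. The last display gives $\gamma:=\|v_2-v_1\|_\infty=O(\eta^{-1/2})$. The periodic function $v_3=(v_2-\gamma)_+$ then satisfies
\[
v-\delta-2\gamma\le v_3\le v,\qquad\int v_3'^2\le\int_{B^c}v'^2.
\]
For large $\eta$, the triangle inequality gives $\int v_3^2\ge(1-\delta-2\gamma)^2(1+\eta)\ge(1-\epsilon)(1+\eta)$. Applying \eqref{eq:EHL} to $v_3$ and using \eqref{eq:energy} proves \eqref{eq:yieldlocal}.

\section{Derivation of the Converse for Noiseless Detectors}
\label{app:bins}
Let $Z=0$ and $H(W)\le b\lambda$. Every $H(W_u)$ is at most $H(W)$ and hence finite. Fix a bounded $g$, and put
\[
z_u=\frac{d(P_u,g_u)-e^{-\eta}}\rho,\qquad
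\bar z=\int_0^1z_u\,du,\qquad
\beta=\frac e2\exp(H_\eta-b/\rho).
\]
By \eqref{eq:FI} and \eqref{eq:chainF}, it suffices to prove $\bar z\ge(1-o(1))\beta$ uniformly in $g$. We may assume $\bar z\le\beta$. The improvement over \eqref{eq:high} comes from showing that, without noise, ions inserted early use more of the Shannon information than ions inserted late.

\subsection{The Partial Record Identifies Its Ions}
Let $\mathcal X$ be the list of times, counts, and responses of the detected ions, without their labels. Fix $u$, and let $B_i$ indicate that detected ion $i$ has label at most $u$. We guess $B_i$ from $(\mathcal X,W_u)$ as follows. Draw a fresh response $\xi\sim Q_{T_i}$, and guess $1$ exactly when
\[
|s(1)-g_u(W_u+\xi)+g_u(W_u)|>1/2.
\]
Let $\varepsilon_u$ be the expected number of wrong guesses divided by $\lambda\rho$.

By the Mecke formula~\cite{LP}, $\varepsilon_u$ is the error probability for one added detected ion. For that ion, the partial record is $V+B\Xi$, where $V\sim P_u$ is independent of the ion. Using the walk $\sigma$ of Lemma~\ref{lem:reduce}, put $e_k=s(k)-g_u(V+\sigma_k)+g_u(V)$, so that $\sum_{k\ge1}\nu_k\E[e_k^2]=z_u$.

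If $B=0$, the test statistic is distributed as $|e_1|$. If $B=1$ and the ion has count $k$, it is distributed as $|e_{k+1}-e_k-1|$, as in \eqref{eq:cocycle}. Chebyshev's inequality therefore gives, for every $N$,
\[
\varepsilon_u\le\mathrm P(|e_1|>\tfrac12)+\sum_{k\ge1}\nu_k\,\mathrm P(|e_k|+|e_{k+1}|\ge\tfrac12)
\le K_Nz_u+\sum_{k>N}\nu_k,
\]
where $K_N$ depends only on $N$ and $\eta$. Since $\bar z\le\beta$, it follows that $\int_0^1\varepsilon_u\,du=o(1)$ uniformly.

Let $h_2$ denote binary entropy. Then
\begin{align*}
H(W_u\mid W)&\stackrel{(a)}\ge H(W_u\mid\mathcal X)
\stackrel{(b)}=H((B_i)\mid\mathcal X)-H((B_i)\mid W_u,\mathcal X)\\
&\stackrel{(c)}\ge\lambda\rho\big[h_2(u)-h_2(\min\{\varepsilon_u,\tfrac12\})\big],
\end{align*}
where (\emph{a}) holds because $\mathcal X$ determines $W$; (\emph{b}) because $\mathcal X$ and $(B_i)$ determine $W_u$; and (\emph{c}) follows from subadditivity of entropy, Fano's inequality, and Jensen's inequality. Since $\int_0^1h_2=1/2$,
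\begin{equation}\label{eq:split}
\int_0^1H(W_u\mid W)\,du\ge\lambda\rho\,(1/2-o(1)).
\end{equation}

\subsection{Weighted Combination of the Bounds}
Because $Z=0$, the variable $W-W_v$ has the law of $W_{1-v}$. Hence
\[
I(W-W_v;W)=H(W)-H(W_v)=H(W_{1-v})-H(W_v\mid W).
\]
Add these two expressions and integrate over $v$. The terms $H(W_v)$ and $H(W_{1-v})$ cancel. Applying \eqref{eq:chainS} and \eqref{eq:split} gives
\begin{equation}\label{eq:weighted}
\int_0^12u\,\frac{r(P_u)}\rho\,du\le\frac b\rho-\frac12+o(1).
\end{equation}
By Lemma~\ref{lem:reduce} and \eqref{eq:lagrange} with multiplier $2u\beta$,
\[
z_u+2u\beta\,\frac{r(P_u)}\rho\ge2u\beta\big(1+H_\eta-\log(2u\beta)-o(1)\big),
\]
uniformly in $u\in(0,1]$. Integrate over $u$, using $\int_0^12u\log(2u)\,du=\log2-1/2$ and \eqref{eq:weighted}. The result is
\[
\bar z\ge\beta\big(2+H_\eta-\log(2\beta)-b/\rho-o(1)\big)=(1-o(1))\beta,
\]
which proves \eqref{eq:bins}.

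\section{Derivation of the Limit for Indirect Detection}
\label{app:indirect}
Let $A$ be the sum of the $X$ gains of one ion, and let $\mu$ be its law. Then $\E[A^2]=a_2$ and $\E[s(X)A]=1$. The assumption on the gain law gives $\mu*\mu\ll\mu$.

Take any sequence of detectors and doses with $C/\lambda\le b\to0$. For each, choose a bounded $g$ that attains the infimum in \eqref{eq:FI} to within $o(\lambda)$. With an independent uniform label $u$, put
\[
F(a)=g_u(W_u+a\varphi_T)-g_u(W_u),\qquad f(a)=\E[F(a)].
\]
The random function $F$ is independent of $(X,A)$. By \eqref{eq:chainF} and Jensen's inequality,
\begin{equation}\label{eq:indloss}
\frac1\eta-\frac{\FI_W}\lambda+o(1)\ge\E\big[(s(X)-F(A))^2\big]\ge\E\big[(s(X)-f(A))^2\big].
\end{equation}
In particular, $\E[F(A)^2]$ is bounded. Along a subsequence, $f$ converges weakly in $L^2(\mu)$ to a function $f_*$ with $f_*(0)=0$.

Let $A'$ be an independent copy of $A$. The difference $F(A+A')-F(A)$ is $F(A')$ with $W_u$ replaced by $W_u+A\varphi_T$. By \eqref{eq:chainS} and Pinsker's inequality, the laws of
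\[
\big(A,\,A',\,F(A+A')-F(A)\big)\qquad\text{and}\qquad\big(A,\,A',\,F(A')\big)
\]
are within $\sqrt{b/2}$ in total variation. Fix $K$, and restrict to the event that $\frac{d(\mu*\mu)}{d\mu}(A+A')\le K$. On this event, both third coordinates are bounded in $L^2$. For every bounded $\zeta(A,A')$ that vanishes off the event, we therefore have
\[
\E\big[\zeta(A,A')\big(f(A+A')-f(A)-f(A')\big)\big]\to0.
\]
The left side is a continuous linear functional of $f\in L^2(\mu)$, so it vanishes at $f_*$. As $K$ and $\zeta$ are arbitrary, $f_*(a+a')=f_*(a)+f_*(a')$ for Lebesgue-almost every pair in the range of the gains.

A measurable function that is additive almost everywhere on a half-line or line is linear almost everywhere. Thus $f_*(a)=\alpha a$ for some $\alpha$. By weak lower semicontinuity, the lower limit of the right side of \eqref{eq:indloss} is at least
\[
\min_\alpha\E\big[(s(X)-\alpha A)^2\big]=\frac1\eta-\frac1{a_2}.
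\]
Every sequence has a subsequence to which this applies, which proves Theorem~\ref{thm:indirect}.

\end{document}
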